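# Under Overlap, Causal Identification in Path Dependent Structural Equation Models with Persistent Hidden Variables Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Path dependent structural equation models (PDSEMs) describe systems that move between states with different causal graphs, and that reuse the same mechanisms whenever a transition recurs. Their identification theory assumes that no hidden variable acts beyond its own time step. We show that without this assumption, under positivity and strict overlap of treatment, it is undecidable whether the graphs identify a causal effect. This holds for a fixed diagram with four states and unconfounded transitions, with all other observed variables binary, and whether the hidden variables are binary or unrestricted. The problem is $\Pi^0_2$-hard, and $\Pi^0_2$-complete when hidden variables are finite. It therefore has neither a complete calculus nor a complete family of finite, checkable obstructions. The proof shows that graphs alone can force any confounding that survives long trajectories to simulate a prescribed probabilistic automaton. Overlap is essential: with given finite state spaces and positivity alone, the problem is decidable.

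## 1 Introduction

A causal analysis of observational data begins by asking whether the data determine the effect of interest. For a finite causal graph with hidden variables, this question is settled. The ID algorithm decides it, the do-calculus derives every identified effect, and a finite subgraph called a hedge witnesses every failure (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006).

Many systems are not described by one finite graph. A surgery passes through stages with different variables, and may return to a stage any number of times. Srinivasan et al. (2020) introduced the *path dependent structural equation model (PDSEM)* for such systems. It attaches a causal model to every transition of a state diagram. They gave a graphical identification criterion under the assumption that a hidden variable has no children in the next time step.

This assumption excludes common confounders. A patient's frailty and a surgeon's fatigue both carry over from one stage to the next. One would therefore like an ID algorithm that allows hidden variables to persist. There was reason to expect one. For periodic time series graphs, whose mechanisms may vary with time, Jahn et al. (2025) showed that it suffices to run the ID algorithm on a window of computable length.

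In this paper, we show that under positivity and strict overlap no such algorithm exists for PDSEMs. We convert any program into a PDSEM in which a certain effect is identified exactly when the program halts on every input. The program is encoded entirely in the edges. No probability, functional form or deterministic relation is prescribed, and every variable other than the state indicator may be binary. To our knowledge, this is the first identification problem shown to be undecidable when the input is purely graphical and all state spaces are fixed and finite.

Two features of PDSEMs produce the result. A mechanism has to act before it is known which graph comes next, and the same mechanism acts again when the system doubles back. Together they let graphs impose logical constraints on the mechanisms. If a model violates a constraint, its confounding decays along some sequence of trajectories, and the effect is recovered as a limit.

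## 2 Background

We review the model, earlier identification results, and the automata used in the reduction.

### 2.1 Path Dependent Structural Equation Models

A *PDSEM structure* $\mathbb G$ has a finite set of states, including an initial state and an absorbing state $s^*$, and a set $\mathcal T$ of allowed transitions. Each state has finitely many observed and hidden variables. Observed variables have given finite state spaces. Each state other than $s^*$ has an observed childless variable $S$, whose value is the next state.

A directed acyclic graph (DAG), the *prior graph*, is given on the variables of the initial state. For each $(s,s')\in\mathcal T$, a conditional DAG is given on the variables of $s'$, which may also have parents among the variables of $s$. We write $V^-$ for a variable of the previous step.

A *model* of $\mathbb G$ assigns a standard Borel state space to each hidden variable. It also assigns a structural equation $V=f_V(\mathrm{pa}(V),\epsilon_V)$ to each generated variable of each graph. The same equations are used every time a transition is taken. The noise terms are independent and are drawn afresh at each step. The trajectory ends once the variables of $s^*$ have been generated.

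The law of the observed trajectory is $p_\infty(\mathbf V)$. An intervention sets observed treatments $\mathbf A$, other than $S$, to values $\mathbf a$ whenever they occur. The resulting law of the remaining observed trajectory is $p_\infty(\mathbf Y(\mathbf a))$. It is *identified* in a class of models if any two members with the same $p_\infty(\mathbf V)$ have the same $p_\infty(\mathbf Y(\mathbf a))$.

This is the hidden variable model of Srinivasan et al. (2020), with one change. Their Assumption 1 requires every parent $V^-$ to be observed, and we allow it to be hidden.

### 2.2 Causal Inference With Hidden Variables

Blondel et al. (2016) gave identification procedures for dynamic causal networks, including some with confounding across time. Jahn et al. (2025) obtained the decision procedure mentioned above. Neither paper lets the graph depend on the trajectory.

Some extensions of the classical problem are known to be harder than it. Identification under context-specific independence is NP-hard (Tikka et al., 2019). The do-calculus is incomplete for identification from arbitrary collections of distributions (Kivva et al., 2026). With finite graphs and given finite observed state spaces, however, such problems remain decidable. Hidden variables can be taken finite (Rosset et al., 2018), and the first-order theory of the reals is decidable (Tarski, 1951). The undecidability of conditional independence implication (Li, 2023) relies on state spaces of unbounded size.

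### 2.3 Probabilistic Automata

A *program* is a counter machine whose input is a positive integer. A problem is in $\Pi^0_2$ if it has the form "for all $k$ there is $n$ such that $R(k,n)$", with $R$ decidable. Deciding whether a program halts on every input is $\Pi^0_2$-complete. Neither a $\Pi^0_2$-hard set nor its complement is recursively enumerable (Soare, 1987).

A *coin automaton* has a finite state set $Q$, an initial state $q_0$, an accepting set $Q_+$, and maps $\delta_{kl}:Q\times\{0,1\}\to Q$ for $k,l\in\{0,1\}$. Only $\delta_{00}$ may depend on its second argument. On a binary word $\sigma=\sigma_1\cdots\sigma_t$, with $\sigma_0=0$, the automaton moves by
$$q_i=\delta_{\sigma_{i-1}\sigma_i}(q_{i-1},z_i).$$
We write $g_\theta(\sigma)$ for the probability that $q_t\in Q_+$ when the coins $z_i$ are independent Bernoulli$(\theta)$.

**Lemma 1.** *From a program $P$ one can compute a coin automaton with the following properties.*

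1. *If $P$ halts on every input, there are words $\sigma^{(n)}$ such that $g_\theta(\sigma^{(n)})\to0$ for every $\theta\in[0,1]$.*
2. *Otherwise $\inf_\sigma g_{1/2}(\sigma)>0$.*
3. *In both cases $g_{1/2}(\sigma)>0$ for all $\sigma$. If $P$ does not halt on input $1$ within $|\sigma|$ steps, then $g_{1/2}(\sigma)\ge1/4$.*

This is a variant of known results. Gimbert and Oualhadj (2010) proved the value 1 problem for probabilistic automata undecidable. Fijalkow et al. (2014) extended this to unspecified transition probabilities, and Chadha et al. (2013) placed cut-point isolation at the second level of the arithmetical hierarchy. We need one sequence of words that works for all coins, including degenerate ones, so we include a proof. It uses the equality test of Freivalds (1981) and the repeated computations of Condon and Lipton (1989).

## 3 Identification With Persistent Hidden Variables

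We use two standard conditions on the observed law.

**Assumption P (positivity).** *Every finite observed history compatible with the state diagram has positive probability.*

**Assumption O (strict overlap).** *There is $\varepsilon>0$ such that, at every occurrence, each treatment takes each value with probability at least $\varepsilon$, given the observed earlier steps and its observed non-descendants in the current step.*

A model is *admissible* if it satisfies both. The constant $\varepsilon$ may depend on the model and need not be known. For a finite graph, and for a PDSEM without persistent hidden variables, only finitely many conditional probabilities are involved. In those settings Assumption O follows from Assumption P.

The *uniform law* is the observed law under which every variable, including $S$, is uniform given all the variables before it.

**Theorem 1.** *From a program $P$ one can compute a PDSEM structure $\mathbb G_P$ and an intervention $\mathbf a$ as follows. The state diagram has four states and does not depend on $P$. The variables $S$ have no parents, and all other observed variables are binary.*

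*(a) If $P$ halts on every input, then $p_\infty(\mathbf Y(\mathbf a))$ is identified in the class of all admissible models.*

*(b) If not, there are two admissible models, with all hidden variables binary, that agree on $p_\infty(\mathbf V)$ and disagree on $p_\infty(\mathbf Y(\mathbf a))$.*

*(c) In the latter case there are also two models with countable hidden state spaces that both have the uniform observed law and disagree on $p_\infty(\mathbf Y(\mathbf a))$.*

Parts (a) and (b) give the following at once.

**Corollary 1.** *In any class of admissible models that contains all those with binary hidden variables, identification of $p_\infty(\mathbf Y(\mathbf a))$ is $\Pi^0_2$-hard, and so undecidable.*

The identified instances are thus not recursively enumerable, so no sound calculus with finite, mechanically checkable derivations is complete. The non-identified instances are not recursively enumerable either, so no finite, checkable generalization of the hedge accounts for every failure.

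Parts (a) and (c) give a version that needs no assumption on the model class, since every model with the uniform law is admissible. Even when the data are known to have that law, it is undecidable whether the graphs determine the effect.

The construction also rules out a window bound like that of Jahn et al. (2025).

**Corollary 2.** *For every $P$ and $n$, two admissible models of $\mathbb G_P$ agree on the observed law of the first $n$ steps and disagree on $p_\infty(\mathbf Y(\mathbf a))$.*

*Moreover, let $h$ be any computable function and let $|\mathbb G|$ be the length of the description of $\mathbb G$. There is a $P$ for which the effect is identified, yet two admissible models agree on the first $h(|\mathbb G_P|)$ steps and give a counterfactual outcome probabilities $1/2$ and $9/16$. In both models, all treatment probabilities in Assumption O equal $1/2$.*

Section 4 gives the construction. All proofs are in the Appendix.

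## 4 PDSEMs That Enforce Constraints

### 4.1 A Simple Example

We first explain the idea informally. Suppose the last step has a fresh hidden variable $U$, observed variables $W,A,Y$, and edges
$$W\leftarrow U\to Y,\qquad W\to A\to Y,\qquad B^-\to W,\qquad D^-\to A,$$
where $B^-$ and $D^-$ are hidden. If $B^-$ and $D^-$ were independent, adjusting for $W$ would identify
$$\psi=p(Y(A=1)=1).$$
Suppose instead that both descend from a hidden baseline variable. The value of $\psi$ is the same along every sequence of states. So it is enough to find sequences along which $B^-$ and $D^-$ become nearly independent. This is a form of identification at infinity (Chamberlain, 1986).

Let the route from the baseline to $D^-$ pass repeatedly through the following piece of graph:
$$C\to X_0\to E,\qquad C\to X_1\to E,\qquad K_0\to X_0,\qquad K_1\to X_1.$$
Here $C,X_0,X_1,E$ are observed and binary, and the *keys* $K_0,K_1$ are hidden. Later transitions keep $E$ and one of the two keys, and discard the rest.

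Positivity forces each $X_i$ to be random given $C$. A model can still transmit $C$ without error, by setting $X_i=C\oplus K_i$ and letting $E$ carry the $X_i$ whose key will be kept. But $E$ is generated before that key is chosen. Whichever input it carries, some trajectories keep the other key, and do so again and again. Along them the dependence dies out.

Now regard the input that $E$ carries as a truth value. With several such pieces, keeping a set of keys tests a clause. The signal can pass without error if some literal is true, and it is degraded otherwise. Encoding a truth value at a bottleneck in this way goes back to work on network coding (Lehman and Lehman, 2004). We use clauses that describe the moves of an automaton.

### 4.2 Arbitrary Automata

Fix a coin automaton. Encode its states injectively by *state bits*, one of which, called $o$, indicates membership in $Q_+$. Let $\mathcal B$ consist of the state bits and a coin bit $z$.

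The PDSEM has states $r$ (initial), $\ell_0$, $\ell_1$ and $s^*$. From $r$ it may move to $r$ or $\ell_0$. From each of $\ell_0,\ell_1$ it may move to any of the four states. We attach a condition to each transition into $\ell_0$ or $\ell_1$:

- For $(r,\ell_0)$: the state bits encode $q_0$.
- For $(\ell_k,\ell_l)$: if the previous state bits encode $q$, the current ones encode $\delta_{kl}(q,z)$.

Write each condition as a conjunction of clauses $c_0,\dots,c_{m-1}$, repeating clauses so that $m$ is the same for all five transitions. A literal has the form $\alpha=i$ or $\alpha^-=i$, with $\alpha\in\mathcal B$ and $i\in\{0,1\}$. Let $c_*$ be the one-literal clause $o=1$.

The table gives all the graphs. The observed variables are $C,X_{\alpha,i},E_\alpha,W,A,Y$, which are binary, and the parentless $S$. All others are hidden.

| Graph | Variable | Parents |
|---|---|---|
| prior | $B$ | none |
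| | $D_j$, $0\le j<m$ | $B$ |
| into $r,\ell_0,\ell_1$ | $B$ | $B^-$ |
| $(\ell_k,r)$ | $D_j$, $0\le j<m$ | $D_j^-$ |
| $(r,r)$ | $D_j$, $0\le j<m$ | $D^-_{(j+1)\bmod m}$ |
| into $\ell_0,\ell_1$ | $N$ | $D_0^-$ if coming from $r$, otherwise $N^-$ |
| | $Z$, $K_{\alpha,i}$ | none |
| | $M$ | $Z$, $M^-$ |
| | $C$ | $N$, $M$ |
| | $X_{\alpha,i}$ | $C$, $K_{\alpha,i}$ |
| | $E_z$ | $X_{z,0}$, $X_{z,1}$, $Z$ |
| | $E_\alpha$, $\alpha\ne z$ | $X_{\alpha,0}$, $X_{\alpha,1}$, $M$ |
| | $D_j$, $0\le j<m$ or $j=*$ | $M$, $M^-$; $E_\alpha,K_{\alpha,i}$ for each literal $\alpha=i$ of $c_j$; $E^-_\alpha,K^-_{\alpha,i}$ for each literal $\alpha^-=i$ of $c_j$ |
| $(\ell_k,s^*)$ | $U$ | none |
| | $W$ | $U$, $B^-$ |
| | $A$ | $W$, and $D_*^-$ if $k=0$ |
| | $Y$ | $A$, $U$ |

The parent $M^-$ is omitted in the transition $(r,\ell_0)$.

The intervention is $\mathbf a=(W=1,A=1)$. The two transitions into $s^*$ have separate equations. After $(\ell_1,s^*)$, the only parent of $A$ is $W$, so adjustment for $W$ identifies the counterfactual law of $Y$. From now on, $\psi$ denotes the probability that $Y(A=1)=1$ after $(\ell_0,s^*)$.

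The intervention does not affect earlier steps. Given the last transition, the counterfactual $Y$ is independent of those steps. Hence, under positivity, $p_\infty(\mathbf Y(\mathbf a))$ is identified exactly when $\psi$ is.

**Truth values.** Consider any model, and a step in $\ell_0$ or $\ell_1$. Substituting the hidden parent and the noise into the equation of $E_\alpha$ gives a random function $e_\alpha:\{0,1\}^2\to\{0,1\}$ of $(X_{\alpha,0},X_{\alpha,1})$. Define the *value* of $\alpha$ at this step to be $0$ if $e_\alpha$ ignores its second argument, and $1$ otherwise.

**Rounds.** The *stretch* $\sigma$ is the sequence of states $\ell_0,\ell_{\sigma_1},\dots,\ell_{\sigma_t}$, entered from $r$. The word $\sigma$ may be empty. For $0\le j<m$, the *round* $(\sigma,j)$ consists of this stretch, a move to $r$, and $j$ moves from $r$ to itself. These moves route $D_j$ to $D_0$.

A round defines a Markov kernel $\Pi_{\sigma,j}$ from the value of $D_0$ just before it to the value of $D_0$ at its end. The joint law of the truth values in a stretch depends only on the model and on $\sigma$. We call $(\sigma,j)$ a *defect* of the model if $c_j$ is false at the last step of the stretch with positive probability.

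For a kernel $\Pi$, let
$$\Delta(\Pi)=\sup_{d,d'}\|\Pi(d,\cdot)-\Pi(d',\cdot)\|_{TV}\in[0,1].$$
This coefficient is submultiplicative under composition (Dobrushin, 1956).

**Lemma 2.** *Under Assumption P, if $(\sigma,j)$ is a defect then $\Delta(\Pi_{\sigma,j})<1$.*

This yields an identifying formula. Fix words $\sigma^{(n)}$ ending in $0$, and enumerate all rounds. Let $\pi_n$ be the sequence of states that starts in $r$, performs each of the first $n$ rounds $n$ times, follows the stretch $\sigma^{(n)}$, and enters $s^*$. With $C$ and $X_{o,0}$ taken from the step before $s^*$, define the observed functional
$$\tilde p_n(w,a,y)=\sum_c p(C=c\mid\pi_n)\;p(w,a,y\mid C=c,\,X_{o,0}=0,\,\pi_n).$$

**Lemma 3.** *Suppose $g_\theta(\sigma^{(n)})\to0$ for every $\theta\in[0,1]$. Then in every admissible model*
$$\psi=\lim_{n\to\infty}\sum_w\tilde p_n(w)\,\tilde p_n(Y=1\mid w,A=1).\tag{1}$$

In the other direction, a model can run the automaton correctly while hiding it from the observer.

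**Lemma 4.** *(a) If $\inf_\sigma g_{1/2}(\sigma)>0$, there are two admissible models with the same observed law, one with $\psi=1/2$ and one with $\psi=3/4$. Their hidden state spaces are finite, with sizes computable from the automaton.*

*(b) For every $\gamma\in(0,1/2]$ there is an admissible model with countable hidden state spaces, treatment probabilities $1/2$, and $\psi=1/2+\gamma/4$. Its observed law is uniform, except for the conditional law of $Y$ after a last stretch $\sigma$ with $g_{1/2}(\sigma)<\gamma$.*

Theorem 1 follows by applying Lemmas 3 and 4 to the automaton of Lemma 1, and splitting hidden variables into bits.

## 5 PDSEMs With Finite Hidden Variables

For finite hidden variables, the lower bound is exact.

**Theorem 2.** *Suppose hidden state spaces are finite, with sizes either given in the input or left unspecified. Then identification of $p_\infty(\mathbf Y(\mathbf a))$ among admissible models is $\Pi^0_2$-complete. If the sizes are given and only Assumption P is imposed, the problem is decidable.*

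Positivity and strict overlap coincide for finite graphs, but here they lead to different theories. The construction shows why. By Lemma 1(3), the two models built for Lemma 4(a) satisfy positivity and disagree on $\psi$ for every program. When the program halts on every input, their probability of treatment tends to zero along the words $\sigma^{(n)}$, so they are not admissible.

## 6 Conclusions

We have shown that, under positivity and strict overlap, identification in PDSEMs with persistent hidden variables is undecidable, even with four states and otherwise binary variables. A complete algorithm in this setting must therefore restrict the model, as Srinivasan et al. (2020) do. The proof also shows that recurring mechanisms carry information that no finite unrolled graph captures. Formula (1) recovers effects that no bounded follow-up determines.

Our graphs are large and artificial, and useful decidable subclasses may well exist. We have not settled the case of a single looping state, or of positivity alone with unrestricted hidden variables. For unrestricted hidden variables we have proved $\Pi^0_2$-hardness but no matching upper bound.

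## Appendix: Proofs

In the structure of Section 4.2, the variables $S$ have neither parents nor children. Conditioning on a sequence of states therefore gives the ordinary structural equation model obtained by unrolling the graphs along it. We use this throughout.

### Proof of Lemma 1

Let $P'$ be a counter machine that, on input $k$, runs $P$ on $1,\dots,k$ in turn. If $P$ halts on every input, so does $P'$. Otherwise $P'$ halts exactly on $1,\dots,b$, for some $b\ge0$.

We describe an automaton over a larger finite alphabet that tosses at most $n_0$ coins per symbol, for a fixed $n_0$. Writing the $i$th symbol as $1^i0^{n_0+1}$ turns it into a coin automaton. In particular, the words constructed below end in $0$.

*Certificates.* A configuration of $P'$ is written as the next instruction, with the outcome of its zero test if it has one, followed by the counters in unary. A *block* is a list of configurations that starts with an initial configuration on some input $k\ge1$, ends with a halting one, and has correct control flow and zero tests. A *certificate* is a list of $J\ge1$ blocks, with inputs $k_1,\dots,k_J$. Its last block is flagged at the start and followed by an end marker. A finite automaton can check this format.

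The *equations* of a certificate are of two kinds:

- the update of each counter between consecutive configurations of a block;
- the equations $k_i=k_{i-1}+1$, where $k_0=0$.

Write each as $L=R$ with nonnegative integers $L,R$, moving any subtracted $1$ to the other side. Let $e$ be the sum of $|L-R|$ over all equations. If $P'$ always halts, there is a certificate with $e=0$ for every $J$. If it halts exactly on $1,\dots,b$, then every certificate satisfies
$$J\le b+e.\tag{2}$$

To see this, put $\phi(k)=\min(k,b)$. Let $e_i$ be $|k_i-k_{i-1}-1|$ plus the total error inside block $i$. If $k_i>b$, then $\phi(k_i)\ge\phi(k_{i-1})$ and block $i$ has an error. If $k_i\le b$, then $\phi(k_i)-\phi(k_{i-1})\ge k_i-k_{i-1}\ge1-e_i$. In both cases $1\le\phi(k_i)-\phi(k_{i-1})+e_i$, and summing gives (2).

*Trials.* While reading a certificate, the automaton runs two trials on separate coins.

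- In the *kill trial*, it tosses two coins for each equation, which must differ. It also tosses one coin for each unit of $L$ and of $R$, and all must be heads.
- In the *save trial*, it tosses two coins for each equation, which must differ. Their order selects $L$ or $R$. It then tosses two coins for each unit of the selected side, and all must be heads. It also tosses three coins for each block, which must not all be heads.

The first two coins for an equation are tossed before either side is read. Only boundedly many equations are open at a time, so finite memory and boundedly many coins per symbol suffice.

Let $G$ and $F$ be the success probabilities of the kill and save trials. For $0<\theta<1$, with products over the equations,
$$G=\prod 2\theta(1-\theta)\theta^{L+R},\qquad \frac FG=(1-\theta^3)^J\prod\frac{\theta^{L-R}+\theta^{R-L}}2.\tag{3}$$

*The automaton.* There are two absorbing states, *safe* and *dead*. Every state other than *dead* is accepting. On the first symbol the automaton tosses two extra coins, and dies if they agree. It reads its input as a sequence of certificates, and becomes safe at any format error. At the end of a certificate it becomes safe if the save trial succeeded. Otherwise it dies if the kill trial succeeded, and continues if not.

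*Part 1.* Let $\sigma^{(n)}$ consist of $T_n$ copies of a certificate with $J=n$ and $e=0$. If $\theta\in\{0,1\}$, the first two coins agree, so $g_\theta(\sigma^{(n)})=0$. Otherwise
$$g_\theta(\sigma^{(n)})\le\frac{F}{F+(1-F)G}+(1-G)^{T_n}\le(1-\theta^3)^n+(1-G)^{T_n},$$
using $F+(1-F)G\ge G$ and (3). Choose $T_n\ge1$ so that the last term is at most $1/n$ for all $\theta\in[1/n,1-1/n]$.

*Part 2.* Take $\theta=1/2$. For integers $d\ge0$, convexity gives $(2^d+2^{-d})/2\ge(5/4)^d\ge(8/7)^d$. By (2) and (3), every certificate has $G\le\kappa F$, where $\kappa=(8/7)^b$.

Condition on surviving the first two coins. At each certificate, the probability of dying is at most $\kappa$ times the probability of becoming safe. The total probability of dying is thus at most $\kappa/(1+\kappa)$. Hence
$$g_{1/2}(\sigma)\ge\frac1{2(1+(8/7)^b)}.\tag{4}$$

*Part 3.* The derivation of (4) used only that the certificates in $\sigma$ satisfy (2). This always holds with $b=|\sigma|$. If $P$ does not halt on input $1$ within $|\sigma|$ steps, every block in $\sigma$ has an error, and it holds with $b=0$. $\square$

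### Proof of Lemma 2

The key $K_{\alpha,i}$ and the noise of $X_{\alpha,i}$ are independent of $C$. By positivity, for each value of $C$ they produce each value of $X_{\alpha,i}$ with positive probability. There are finitely many equations, so these probabilities have a common lower bound $\varepsilon_0>0$.

Let $c_j$ be false at the last step of the stretch with probability $\beta>0$. Then $c_j$ contains no complementary pair of literals. Its literals therefore concern distinct pairs of a bit and a step.

Run two copies of the round, from inputs $d$ and $d'$. They share all noise terms, with one exception. For each literal of $c_j$ asserting that $\alpha$ has value $i$ at some step, the noise terms of $K_{\alpha,1-i}$ and $X_{\alpha,1-i}$ at that step are drawn independently in the two copies. Primes denote the second copy.

Condition on all noise terms other than those of the variables $K$ and $X$. This fixes $Z$, $M$ and the functions $e_\alpha$ throughout the stretch, and these are the same in both copies. It also fixes $C$ and $C'$ at every step. Suppose that $c_j$ is false, and consider one of its literals.

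- *The literal asserts value $1$.* Then $\alpha$ has value $0$, so $e_\alpha$ ignores its second argument. The variables $X_{\alpha,0}$ and $X'_{\alpha,0}$ are independent. Both equal $0$ with probability at least $\varepsilon_0^2$, and then $E_\alpha=E'_\alpha$.
- *The literal asserts value $0$.* Then $e_\alpha(v,0)\ne e_\alpha(v,1)$ for some $v$. We have $X_{\alpha,0}=v$ with probability at least $\varepsilon_0$. On that event, one value of $X_{\alpha,1}$ makes $E_\alpha=E'_\alpha$. Since $X_{\alpha,1}$ is independent of $(X_{\alpha,0},X'_{\alpha,0},X'_{\alpha,1})$, it takes that value with conditional probability at least $\varepsilon_0$.

In both cases $E_\alpha=E'_\alpha$ with probability at least $\varepsilon_0^2$. Different literals involve disjoint noise terms, so these events are conditionally independent.

If they all occur, $D_j$ has the same parent values in both copies, because the keys among its parents are shared. So $D_j=D'_j$. The final $D_0$ is a function of $D_j$ and shared noise. The coupling inequality now gives
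$$\Delta(\Pi_{\sigma,j})\le1-\beta\varepsilon_0^{2|c_j|}<1.\qquad\square$$

### Proof of Lemma 3

Fix an admissible model, and unroll it along $\pi_n$.

*Step 1: $\tilde p_n$ is an interventional law.* Intervene to set $X_{o,0}=0$ at the step before $s^*$. Let $\xi$ consist of the noise terms of $K_{o,0}$ and $X_{o,0}$ at that step. The other children of this $K_{o,0}$ are variables $D_j$ with $j\ne*$, which have no children along $\pi_n$. So $C$ and the intervened values of $(W,A,Y)$ are jointly independent of $\xi$.

Given $C$, the natural value of $X_{o,0}$ is a function of $\xi$. Adjusting for $C$ thus shows that $\tilde p_n$ is the law of $(W,A,Y)$ under the intervention. Averaging Assumption O over observed histories, and using positivity, gives
$$\tilde p_n(w,A=1)\ge\varepsilon\,\tilde p_n(w)>0.\tag{5}$$

*Step 2: the initial value is forgotten.* Under the intervention, let $\Lambda_n$ be the kernel from $D_0$ just before the last stretch to $D_*$ at its end. Let $\Gamma_n$ be the kernel from the initial $D_0$ to this $D_*$. It is the composition of the round kernels with $\Lambda_n$. We claim that $\eta_n=\Delta(\Gamma_n)\to0$.

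Suppose the model has a defect $(\sigma,j)$. For large $n$, the sequence $\pi_n$ contains that round $n$ times. So $\eta_n\le\Delta(\Pi_{\sigma,j})^n\to0$ by Lemma 2.

Suppose the model has no defect. Applying this to every prefix of $\sigma^{(n)}$ shows that, almost surely, all the clauses $c_0,\dots,c_{m-1}$ hold at all steps of the last stretch. By induction, the state bits encode the run of the automaton on $\sigma^{(n)}$, with the values of $z$ as its coins.

At a transition $(\ell_0,\ell_0)$, the value of $z$ is a fixed function of the fresh noise terms of $Z$ and $E_z$. These values are therefore independent Bernoulli$(\theta)$, for a $\theta\in[0,1]$ that depends only on the model. The automaton ignores $z$ at the other transitions. Hence $o$ has value $1$ at the last step with probability $g_\theta(\sigma^{(n)})$.

Run two copies of the intervened stretch from different inputs, with the same noise. If $o$ has value $0$ at the last step, then $E_o=e_o(0,0)$ in both copies. The other parents of $D_*$ are $M$, $M^-$ and $K_{o,1}$, which do not depend on the input. Thus
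$$\eta_n\le\Delta(\Lambda_n)\le g_\theta(\sigma^{(n)})\to0.$$

*Step 3: adjustment.* Given the initial $(B,D_0)$, the parents $B^-$ and $D_*^-$ of the last step are computed from disjoint noise terms. The conditional law of $D_*^-$ is within $\eta_n$ of $\nu=\Gamma_n(d_0,\cdot)$, for any fixed $d_0$. So the law of $(B^-,D_*^-)$ is within $\eta_n$ in total variation of the product of the law of $B^-$ with $\nu$.

Let $a_w=\tilde p_n(w)$. Let $b_w\le a_w$ be the probability that $W=w$ and $Y(A=1)=1$, so that $b_0+b_1=\psi$. Let $t_w$ be the probability that the equation of $A$ returns $1$ when $W=w$ and $D_*^-\sim\nu$.

Under the product law, the event $\{W=w,A=1\}$ has probability $a_wt_w$, and the event $\{W=w,A=1,Y=1\}$ has probability $b_wt_w$. Their probabilities $u_w$ and $v_w$ under $\tilde p_n$ differ from these by at most $\eta_n$. By (5),
$$\left|a_w\frac{v_w}{u_w}-b_w\right|=\frac{|a_wv_w-b_wu_w|}{u_w}\le\frac{(a_w+b_w)\eta_n}{\varepsilon a_w}\le\frac{2\eta_n}{\varepsilon}.$$
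The sum in (1) is therefore within $4\eta_n/\varepsilon$ of $\psi$. $\square$

### Proof of Lemma 4

We use parity equations, as in the hedge construction of Shpitser and Pearl (2006). On parent values that never occur, equations are defined arbitrarily unless specified.

*Steps before $s^*$.* Every $S$ is uniform. The initial $B$ is a fair bit. Each later $B$, each $N$, and each $D_j$ in state $r$ copies its only parent.

In $\ell_0$ and $\ell_1$, the keys are fair bits, and $Z=(z,\mu_z)$ is a pair of fair bits. The variable $M$ stores three things:

- a copy of $Z$;
- the state bits of the automaton, started at $q_0$ on entry from $r$ and then updated by $\delta_{kl}$;
- fresh fair bits $\mu$ and $\mu_\alpha$, for $\alpha\ne z$.

Write $[\alpha]$ for the stored value of the bit $\alpha$, and set
$$C=N\oplus\mu,\qquad X_{\alpha,i}=C\oplus K_{\alpha,i},\qquad E_\alpha=X_{\alpha,[\alpha]}\oplus\mu_\alpha.$$

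For $0\le j<m$, the stored bits satisfy $c_j$. The equation of $D_j$ reads the first true literal from $M$ and $M^-$. If that literal asserts that $\alpha$ equals $i$, the equation returns
$$E_\alpha\oplus\mu_\alpha\oplus K_{\alpha,i}\oplus\mu=N,$$
with all terms taken from the step of that literal. By induction, $N=D_j=B$ throughout the trajectory.

Now fix the sequence of states, $B$, and all coins $z$. At each step, $(C,X_{\alpha,i},E_\alpha)_{\alpha,i}$ is a bijective function of the fresh fair bits $(\mu,K_{\alpha,i},\mu_\alpha)_{\alpha,i}$. So the observed history before $s^*$ has the uniform law, and is independent of $B$ and the coins given the states. In particular, given a history whose last stretch is $\sigma$, the bit $B$ is fair and the final $[o]$ is an independent Bernoulli$(g_{1/2}(\sigma))$.

*The last step.* After $(\ell_1,s^*)$, let $W,A,Y$ be independent fair bits. After $(\ell_0,s^*)$, let $U$ be a fair bit and let $W=U\oplus B$. Given the history, $W$, $U$ and $[o]$ are then independent, and $W$ is fair. Let $Y$ be a fresh fair bit when $A=0$. It remains to define $D_*$, the equation of $A$, and the equation of $Y$ when $A=1$.

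*Part (a).* If $[o]=1$, let $D_*$ decode $B$ as above. Otherwise let $D_*=\bot$. Set $A=W\oplus D_*^-$ if $D_*^-\ne\bot$, and $A=0$ otherwise. Then $A=[o]\cdot U$, so
$$p(A=1\mid W,\text{history})=g_{1/2}(\sigma)/2.$$
By hypothesis, this is bounded away from $0$ and $1$.

When $A=1$, let $Y$ be Bernoulli$(3/4)$ if $U=1$ and Bernoulli$(\lambda)$ if $U=0$. Since $A=1$ implies $U=1$, the observed law does not depend on $\lambda$, and it satisfies both assumptions. Taking $\lambda=1/4$ gives $\psi=1/2$, and taking $\lambda=3/4$ gives $\psi=3/4$. No hidden variable has more than $2^{2|\mathcal B|+1}$ values.

*Part (b).* Let $M$ also store the word $\sigma$ read so far in the stretch. If $[o]=1$, let $D_*$ decode $B$ with probability $\min(1,\gamma/g_{1/2}(\sigma))$. In all other cases let $D_*=\bot$. Given the history, $D_*\ne\bot$ with probability $\rho=\min(\gamma,g_{1/2}(\sigma))$, independently of $(W,U)$.

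Set $A=W\oplus D_*^-=U$ if $D_*^-\ne\bot$, and let $A$ be a fresh fair bit otherwise. Given the history, $A$ is fair, $(A,U)$ is independent of $W$, and $p(U=1\mid A=1)=(1+\rho)/2$.

When $A=1$, let $Y=1$ with probability $\tfrac12+\tfrac14(\gamma+1-2U)$, which lies in $[1/4,7/8]$. The model is admissible, and
$$\psi=\frac12+\frac\gamma4,\qquad p(Y=1\mid A=1,W,\text{history})=\frac12+\frac{\gamma-\rho}4.$$
The last expression equals $1/2$ whenever $g_{1/2}(\sigma)\ge\gamma$. $\square$

### Proof of Theorem 1

Build the structure of Section 4.2 from the automaton of Lemma 1. To obtain $\mathbb G_P$, replace every hidden variable by $2|\mathcal B|+1$ ordered pieces. Each piece inherits all incoming and outgoing edges, and is also a parent of the later pieces.

Merging the pieces turns any model of $\mathbb G_P$ into a model of the original structure. Conversely, any model of the original structure gives one of $\mathbb G_P$, by storing each hidden variable in its first piece. If no hidden variable has more than $2^{2|\mathcal B|+1}$ values, we may instead draw its binary digits one at a time, so that all pieces are binary. These operations preserve the observed and counterfactual laws, and hence admissibility.

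Part (a) now follows from Lemma 1(1), whose words end in $0$, and Lemma 3. Part (b) follows from Lemma 1(2) and Lemma 4(a).

For part (c), apply Lemma 4(b) with $\gamma=\min(1/2,\inf_\sigma g_{1/2}(\sigma))$. Compare the resulting model with the *null model*, in which every observed variable ignores its parents and is uniform. Both have the uniform law, and the null model has $\psi=1/2$. $\square$

### Proof of Corollary 2

By Lemma 1(3), the number $\gamma=\min(1/2,\min_{|\sigma|\le n}g_{1/2}(\sigma))$ is positive. The model of Lemma 4(b) then agrees with the null model on the first $n$ steps and has a different $\psi$.

For a machine $R$ without input, let $P_R$ ignore its input and run $R$. Some halting $R$ runs for more than $n=h(|\mathbb G_{P_R}|)$ steps, since otherwise the halting problem would be decidable. For this $R$, the effect is identified by Theorem 1(a). By Lemma 1(3), $g_{1/2}(\sigma)\ge1/4$ whenever $|\sigma|\le n$. The model of Lemma 4(b) with $\gamma=1/4$ has $\psi=9/16$, and agrees with the null model on the first $n$ steps. $\square$

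### Proof of Theorem 2

Hardness follows from Theorem 1, with all sizes equal to two when they are given.

For fixed finite state spaces, a model is described by finitely many conditional probability tables. The probability of any finite observed or counterfactual history is a polynomial in their entries. Positivity depends only on the *support*, that is, on which entries are nonzero. For a given support it is decidable, because it asks whether one regular language of histories contains another.

*Membership in $\Pi^0_2$.* Choose hidden state spaces for two models (unless they are given), two supports satisfying positivity, a rational $\eta>0$, and a finite counterfactual history $\tau$. Let $\Theta_n$ be the set of pairs of tables satisfying four conditions:

1. Entries are zero off the supports and at least $\eta$ on them.
2. Assumption O holds with constant $\eta$ during the first $n$ steps.
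3. The observed laws of the first $n$ steps agree.
4. The counterfactual probabilities of $\tau$ differ by at least $\eta$.

After clearing denominators, these are closed semialgebraic conditions. So $\Theta_n$ is compact, and its nonemptiness is decidable (Tarski, 1951). The sets decrease with $n$, so they have a common point exactly when all are nonempty.

A common point is a pair of admissible models witnessing non-identification. Conversely, every such pair is a common point for some choice of the data above. Non-identification thus says that there is a finite choice such that $\Theta_n\ne\emptyset$ for all $n$. Its negation is in $\Pi^0_2$.

*Decidability without overlap.* Pad each finished trajectory with a dummy symbol. The observed and counterfactual processes are then hidden Markov chains on a computable number $n_1$ of configurations. Two chains with at most $n_1$ configurations each have the same output law if and only if they agree on the first $2n_1$ outputs (Tzeng, 1992).

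For each of the finitely many pairs of supports satisfying positivity, the existence of a counterexample to identification is therefore a first-order sentence over the reals. Such sentences are decidable. $\square$
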